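# A Short Proof of Coverage for Federated Conformal Prediction Under Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Plassier et al. (2023) calibrate a weighted conformal predictor on a multinomial subsample of the agents' data and bound its coverage error. We give a short proof of a coverage bound for this predictor, based on one pathwise inequality and two expectations. For $N$ calibration points and normalized weights at most $B$, the main error term improves from order $B^2\log N/N$ to $2B/N$. The proof also reveals that the published inequality is false when agents with very few points carry very large weights, and we give a counterexample. Our corrected bound holds for all sample sizes and weights. It implies the published one, constants included, whenever each small agent has mean weight at most $14\log N$, a threshold that is optimal up to a constant factor. If the subsampling step is omitted, the published inequality holds without this restriction.

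## 1 Introduction

**Federated learning** lets an agent with little data benefit from observations held by others. This is attractive for calibration, since a small local sample determines a quantile poorly. The difficulty is that the other agents sample from different distributions.

**Conformal prediction** can correct for such a mismatch by weighting the calibration scores with likelihood ratios. The usual weights assume one calibration distribution. With several agents, the exact weights involve sums over permutations of the whole dataset. Plassier et al. (2023) avoid these sums by drawing a subsample that imitates an i.i.d. sample from the mixture of the agents' distributions. Their main coverage result, Theorem 2.4, bounds the resulting error, and their Theorem 2.2 is its version for exact ratios. This paper concerns these two statements. It does not address their optimization and privacy results.

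**Setup.** The label set $\mathcal Y$ is finite, and $V\colon\mathcal X\times\mathcal Y\to[0,1]$ is a non-conformity score. Agent $i\in[n]$ holds $N^i$ calibration points with law $P^i=P_{X|Y}\times P^i_Y$. The test point $(X^\star,Y^\star)$ has the law $P^\star$ of one agent $\star\in[n]$. We are given nonnegative label weights $(\widehat w_y)_{y\in\mathcal Y}$, usually estimated likelihood ratios. We condition on the training data, so the score and the weights are deterministic.

Our **contributions** are the following.

- We prove a two-sided coverage bound for the subsampled predictor (Theorem 3.1). It yields the published inequality under an explicit condition on the small agents (Corollary 3.2).
- We show that some such condition is necessary (Theorem 3.3). The published theorem therefore cannot be proved exactly as printed, and Theorem 3.1 is a corrected version of it.
- We show by the same argument that, without subsampling, the small agents cause no additional error (Theorem 3.4).

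**Related Works.** Weighted conformal prediction is due to Tibshirani et al. (2019), and Podkopaev and Ramdas (2021) adapted it to label shift. Lei and Candès (2021) handled estimated weights by a total variation comparison, which we reuse. For i.i.d. data, Harrison (2012) proved the validity of importance-weighted p-values by changing measure, averaging over which point is tested, and applying a deterministic inequality. Our proof follows that scheme. From Plassier et al. (2023) we keep the idea of completing the subsample to an i.i.d. sample. What we add is a two-sided deterministic inequality that accounts for the points lost in subsampling.

Without subsampling, Plassier et al. (2024, Theorem 2.2) obtain a bias of order $\sqrt{\log N/N}$ under a sub-Gaussian condition on the ratios. Bhattacharyya and Barber (2024, Theorem 4.1) prove a lower coverage bound for weights that are constant within each group, by swapping a calibration point with an independent copy. We use their swap in Theorem 3.4. More recently, Vejling et al. (2026) and Hore et al. (2026) have studied other multi-agent procedures under covariate shift. We know of no earlier simplification or correction of the subsampling theorem.

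**Notation.** Put $N=\sum_iN^i$, $\pi_i=N^i/N$ and $P^{\mathrm{cal}}=\sum_i\pi_iP^i$. Let $Y^{\mathrm{cal}}\sim P_Y^{\mathrm{cal}}$, and suppose $\mathbb E\widehat w_{Y^{\mathrm{cal}}}>0$. For $z=(x,y)$, define
$$
u(z)=u_y=\frac{\widehat w_y}{\mathbb E\widehat w_{Y^{\mathrm{cal}}}},\qquad
B=\max_y u_y,\qquad
a_i=\sum_yu_yP_Y^i(y).
$$
Thus $a_i$ is the mean weight on agent $i$, and we have $\sum_i\pi_ia_i=1$ and $B\ge1$. The error in the weights is
$$
R=\frac12\sum_{y}\bigl|P_Y^\star(y)-u_yP_Y^{\mathrm{cal}}(y)\bigr|.
$$
The *small* agents form the set $\mathcal A=\{i: N^i<12\log N\}$. Throughout, $\alpha\in[0,1)$, $\beta=1-\alpha$, and $Q_\beta(\mu)=\inf\{t:\mu((-\infty,t])\ge\beta\}$.

## 2 Subsampled Conformal Prediction under Label Shift

**Prediction sets.** For a finite family $S$ of points, write $u(S)=\sum_{z\in S}u(z)$ and define
$$
\mu_y^S=\frac{u_y\delta_1+\sum_{z\in S}u(z)\delta_{V(z)}}{u_y+u(S)},\qquad
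\mathcal C_S(x)=\bigl\{y:V(x,y)\le Q_\beta(\mu^S_y)\bigr\}.
$$
Any fixed convention may be used when the denominator vanishes. We say that $S$ *covers* $(x,y)$ if $y\in\mathcal C_S(x)$. For random $S$, we write
$$
p(S)=\mathbb P\bigl(Y^\star\in\mathcal C_S(X^\star)\bigr),
$$
where the probability is over both $S$ and the test point.

Let $D$ be the whole calibration dataset, and set $\bar N=\lfloor N/2\rfloor$. Independently of the data, draw a multinomial vector $(\bar N^i)_{i\in[n]}$ with parameters $\bar N$ and $(\pi_i)_{i\in[n]}$. The subsample $\bar D$ consists of the first $N^i\wedge\bar N^i$ points of each agent $i$. The predictor of Plassier et al. (2023) is $\mathcal C_{\bar D}$.

**H1.** The calibration points and the test point are independent, and their scores are almost surely distinct.

Independence here is mutual. The corresponding assumption in Plassier et al. (2023) says "pairwise", but their setup has i.i.d. samples and their proofs factorize the joint law.

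**The published bound.** In our notation, Theorem 2.4 of Plassier et al. (2023) asserts that
$$
|p(\bar D)-1+\alpha|\le R+\frac{6+36B^2}{N}+\frac{\log N}{N}\Bigl(6B^2\vee14\sum_{i\in\mathcal A}\sqrt{N^i}\Bigr).\tag{1}
$$
Their Theorem 2.2 takes the exact ratios $\widehat w_y=P_Y^\star(y)/P_Y^{\mathrm{cal}}(y)$, for which $R=0$, and has a sum in place of the maximum.

## 3 Coverage Guarantees

**Main bound.** The cost of subsampling is measured by
$$
\Delta=\sum_{i=1}^n\pi_i\,a_i\,\mathbb P(\bar N^i\ge N^i).
$$

**Theorem 3.1.** *Under H1,*
$$
-R-(1-\alpha)\Delta\;\le\;p(\bar D)-1+\alpha\;\le\;R+\Delta+\frac{B}{\bar N+1}.
$$

For one agent and constant weights, $R=\Delta=0$, and this is the classical split conformal bound. The proof is in Appendices A.1 and A.2.

The original argument goes through a coverage theorem for permutation weights and five further lemmas. It controls random normalizing sums and multinomial overflows with the inequalities of Hoeffding, Chebyshev, Chernoff and Bernstein. Our proof never divides by a random sum, so linearity of expectation suffices for Theorem 3.1. One application of Markov's inequality then makes the bound explicit (Appendix A.3).

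**Corollary 3.2.** *Under H1,*
$$
|p(\bar D)-1+\alpha|\le R+\frac{2B}{N}+\frac1{N^2}+\frac1N\sum_{i\in\mathcal A}a_i\sqrt{N^i}.\tag{2}
$$
*In particular, (1) holds whenever*
$$
\sum_{i\in\mathcal A}a_i\sqrt{N^i}\le\Bigl(6B^2\vee14\sum_{i\in\mathcal A}\sqrt{N^i}\Bigr)\log N.\tag{3}
$$

Condition (3) is satisfied if $a_i\le14\log N$ for every small agent. It therefore holds for arbitrary sample sizes when $B\le14\log N$, and for arbitrary weights when no agent is small. The second case is the one for which Plassier et al. (2023) derive the rate $\log N/N$, and (2) removes the logarithm.

**Agents with few data.** In the sum over small agents, (2) has the factor $a_i$ where (1) has $14\log N$. The next result shows that this dependence on the weights cannot be dropped. Put
$$
\rho=1-e^{-1/2},\qquad \kappa=\frac{1+2\rho}{4\rho}=1.1353\ldots
$$

**Theorem 3.3.** *Let $0<\alpha\le0.4$. There are two-label models, indexed by $N$, satisfying H1 and using exact likelihood ratios, for which the right-hand side of (1) tends to $0$ while*
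$$
p(\bar D)\longrightarrow1-\kappa\alpha.
$$
*For $\alpha=0.4$, there are also models with exact ratios and $B\le150\log N$ that satisfy H1 and violate (1) for all large $N$. Both assertions remain true if the maximum in (1) is replaced by a sum.*

Hence the sufficient condition $a_i\le14\log N$ cannot be relaxed to $a_i\le150\log N$. The mechanism is that an agent holding one point contributes only once, however often it is drawn. A rare label held by such agents is then underrepresented by a constant factor. The proof is in Appendix B.

The gap in the original argument is in its Lemma C.15. That lemma applies Hoeffding's bound to the total weight of the excess draws without subtracting its mean. An excess draw from agent $i$ has mean normalized weight $a_i$, which is the factor that appears in (2).

**Calibration without subsampling.** The failure in Theorem 3.3 disappears if all the data are used.

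**Theorem 3.4.** *Under H1, $\;|p(D)-1+\alpha|\le R+2B/N$.*

Thus $\mathcal C_D$ satisfies (1) for all sample sizes and weights, even if every agent holds a single point. The proof is in Appendix C.

## 4 Conclusion

The coverage of the subsampled federated predictor can be controlled by testing each point of an i.i.d. sample against the others and adding up the covered weight. This gives a short proof, improves the main error term, and supplies a factor that the published bound omits. It also shows that subsampling is not needed for a coverage error of order $1/N$ when the likelihood ratios are known and bounded.

## A Coverage of the Subsampled Predictor

### A.1 Two elementary facts

Write $u(S;v)$ for the total weight of the points of $S$ with score strictly below $v$. For a finitely supported probability measure $\mu$, we have $v\le Q_\beta(\mu)$ if and only if $\mu((-\infty,v))<\beta$. Scores are at most $1$, so the atom $\delta_1$ never lies strictly below a score. Hence, whenever $u(z)>0$,
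$$
S\text{ covers }z\iff u(S;V(z))<\beta\,\bigl(u(z)+u(S)\bigr).\tag{4}
$$

Next, let $S$ be independent of the test point, and let $Z\sim P^{\mathrm{cal}}$ be independent of $S$. Then
$$
\bigl|p(S)-\mathbb E\bigl[u(Z)\mathbf 1\{S\text{ covers }Z\}\bigr]\bigr|\le R.\tag{5}
$$
To see this, let $g(y)\in[0,1]$ be the probability that $S$ covers $(X,y)$ for an independent $X\sim P_{X|Y=y}$. The two terms in (5) are the averages of $g$ under the probability vectors $P_Y^\star$ and $(u_yP_Y^{\mathrm{cal}}(y))_y$, whose total variation distance is $R$.

### A.2 Proof of Theorem 3.1

**Testing every point.** Put $m=\bar N+1$. Draw i.i.d. pairs $(I_k,Z_k)_{k\in[m]}$, where $\mathbb P(I_k=i)=\pi_i$ and $Z_k$ has law $P^i$ given $I_k=i$. Write $U_k=u(Z_k)$ and $V_k=V(Z_k)$.

For each $k$, form a family $S_k$ as follows. Delete the $k$-th pair. Among the remaining $\bar N$ points, keep the first $N^i$ from each agent $i$, or all of them if there are fewer. The agent counts of these $\bar N$ points are multinomial, so $S_k$ has the law of $\bar D$. It is also independent of $Z_k\sim P^{\mathrm{cal}}$.

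Call $k$ *covered* if $S_k$ covers $Z_k$. Call $k$ *crowded* if its agent $I_k$ occurs more than $N^{I_k}$ times among $I_1,\dots,I_m$. Define
$$
T=\sum_{k=1}^mU_k,\qquad W=\sum_{k\text{ covered}}U_k,\qquad L=\sum_{k\text{ crowded}}U_k.
$$
Averaging (5) over the pairs $(S_k,Z_k)$ gives
$$
|p(\bar D)-\mathbb EW/m|\le R.\tag{6}
$$

**A pathwise inequality.** We claim that, almost surely,
$$
\beta(T-L)\le W\le\beta T+L+B.\tag{7}
$$
Suppose $j$ is not crowded and $k\ne j$. Then $S_k$ keeps the $j$-th point. Moreover, $V_j\ne V_k$ almost surely. Indeed, either $I_j\ne I_k$, or their common agent holds at least two calibration points. In both cases, given $I_1,\dots,I_m$, the pair $(Z_j,Z_k)$ has the law of two different calibration points, and H1 applies.

Indices of weight zero contribute to none of the sums, so we consider only indices of positive weight.

*Lower bound.* If every index is covered, then $W=T$. Otherwise, choose an uncovered $k$ with the smallest score. Every index with a strictly smaller score is covered, so (4) gives
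$$
W\ge u(S_k;V_k)\ge\beta\bigl(U_k+u(S_k)\bigr)\ge\beta(T-L).
$$

*Upper bound.* If no index is covered, then $W=0$. Otherwise, choose a covered $k$ with the largest score. Every other covered index is either crowded, or kept in $S_k$ with score strictly below $V_k$. So (4) gives
$$
W\le U_k+L+u(S_k;V_k)\le B+L+\beta T.
$$
This proves (7).

**Expectations.** We have $\mathbb ET=m$. Given $I_k=i$, the weight $U_k$ has mean $a_i$ and is independent of $(I_j)_{j\ne k}$. The index $k$ is then crowded exactly when at least $N^i$ of these $\bar N$ variables equal $i$. Therefore
$$
\mathbb EL=m\sum_{i=1}^n\pi_ia_i\,\mathbb P(\bar N^i\ge N^i)=m\Delta.
$$
Take expectations in (7), divide by $m$, and apply (6). ∎

### A.3 Proof of Corollary 3.2

Agents with $N^i=0$ contribute nothing to $\Delta$. For the others, Markov's inequality applied to $2^{\bar N^i}$ gives
$$
\mathbb P(\bar N^i\ge N^i)\le2^{-N^i}(1+\pi_i)^{\bar N}\le(\sqrt e/2)^{N^i}\le e^{-N^i/(2e)},
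$$
where the last step uses $\log2-\tfrac12>0.19>\tfrac1{2e}$. The right-hand side is at most $(N^i)^{-1/2}$, because $\log x\le x/e$. For $i\notin\mathcal A$ it is also at most $N^{-6/e}\le N^{-2}$. Since $\sum_i\pi_ia_i=1$, we obtain
$$
\Delta\le\frac1{N^2}+\frac1N\sum_{i\in\mathcal A}a_i\sqrt{N^i}.
$$
Theorem 3.1 and $\bar N+1\ge N/2$ now give (2). Finally, $2B+1/N\le6+36B^2$, so (2) and (3) imply (1). ∎

## B Counterexample: Proof of Theorem 3.3

**The model.** Take $\mathcal Y=\{0,1\}$, $\mathcal X=[0,1]$ and $V(x,y)=x$. Let $X$ be uniform on $[0,\frac12]$ given $Y=0$, and uniform on $[\frac12,1]$ given $Y=1$. Choose integers $r=r_N$ with $r\to\infty$ and $r/N\to0$. The data are independent and are held by:

- the target agent, with one point whose label is uniform on $\{0,1\}$;
- $r$ agents with one point each, always of label $1$;
- one agent with $N-r-1$ points, always of label $0$.

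Then H1 holds, and the test score is uniform on $[0,1]$. The exact ratios are
$$
u_0=\frac{N}{2N-2r-1},\qquad u_1=\frac N{2r+1}.
$$
So $R=0$. For large $N$, we have $B=u_1$, and $\mathcal A$ consists of the $r+1$ agents with one point.

**Limiting coverage.** All limits of random variables below are in probability. Let $K_y$ be the number of points of $\bar D$ with label $y$. The large agent's count is binomial with $\bar N$ trials and success probability tending to $1$. Hence $K_0/N\to1/2$.

For each of the $r$ agents of label $1$, the event $\{\bar N^i=0\}$ has probability $(1-1/N)^{\bar N}\to e^{-1/2}$. The indicators of two such events have covariance
$$
(1-2/N)^{\bar N}-(1-1/N)^{2\bar N}\le0.
$$
The target agent adds at most one point, so Chebyshev's inequality gives $K_1/r\to\rho$. Consequently,
$$
u_0K_0/N\to1/4,\qquad u_1K_1/N\to\rho/2,\qquad B/N\to0.
$$
Given the counts and the labels, the retained scores of label $1$ are i.i.d. uniform on $[\frac12,1]$. By the law of large numbers, for $y\in\{0,1\}$ and $t\in(\frac12,1)$,
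$$
\mu_y^{\bar D}\bigl((t,1]\bigr)\to\frac{(\rho/2)\cdot2(1-t)}{1/4+\rho/2}=\frac{1-t}{\kappa}.
$$
The limit is strictly decreasing in $t$ and equals $\alpha$ at $t=1-\kappa\alpha\in(\frac12,1)$. Thus $Q_\beta(\mu_y^{\bar D})\to1-\kappa\alpha$ for both labels. Since the test score is uniform, $p(\bar D)\to1-\kappa\alpha$.

**Comparison with (1).** With either a maximum or a sum, the right-hand side of (1) is at most
$$
O\Bigl(\frac{N\log N}{r^2}\Bigr)+\frac{14(r+1)\log N}{N}.
$$
For $r=\lceil N^{2/3}\rceil$, this tends to $0$, which proves the first assertion.

For $r=\lceil N/(300\log N)\rceil$, it tends to $14/300<0.047$, and $B\le150\log N$. At $\alpha=0.4$, the coverage error tends to $0.4(\kappa-1)>0.054$. This proves the second assertion. ∎

## C Full Calibration Set: Proof of Theorem 3.4

List the points of $D$ as $Z_1,\dots,Z_N$, and let $(Z_1',\dots,Z_N')$ be an independent copy of this list. Let $S_k$ be $D$ with $Z_k$ replaced by $Z'_k$. Define $U_k$, $V_k$, $T$, $W$ and covered indices as in Appendix A.2, with $N$ in place of $m$.

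The laws of the $Z_k$ average to $P^{\mathrm{cal}}$, so $\mathbb ET=N$. For the same reason, an independent $Z\sim P^{\mathrm{cal}}$ satisfies
$$
\mathbb E\bigl[u(Z)\mathbf 1\{D\text{ covers }Z\}\bigr]
=\frac1N\sum_{k=1}^N\mathbb E\bigl[u(Z_k')\mathbf 1\{D\text{ covers }Z'_k\}\bigr]
=\frac{\mathbb EW}N.
$$
The last equality follows by swapping $Z_k$ and $Z_k'$ in the $k$-th term.

Again consider only indices of positive weight. By (4), $k$ is covered if and only if
$$
u(D;V_k)<\beta T+u(Z'_k)\bigl(\beta-\mathbf 1\{V(Z'_k)<V_k\}\bigr),
$$
and the last term has absolute value at most $B$.

If some index is uncovered, the one with the smallest score gives $W\ge u(D;V_k)\ge\beta T-B$. Otherwise $W=T$. If some index is covered, the one with the largest score gives $W\le U_k+u(D;V_k)\le\beta T+2B$, because the scores are distinct. Otherwise $W=0$.

In all cases, $|W-\beta T|\le2B$ almost surely. Take expectations, divide by $N$, and apply (5). ∎
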